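\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{A Short Convergence Proof for the Deep MV-FBSDE Algorithm\\ with General Distribution Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Deep MV-FBSDE algorithm of Han, Hu and Long solves McKean-Vlasov forward-backward stochastic differential equations by alternating between a regression of the distribution-dependent coefficients and a Deep BSDE solver. Its convergence theorem bounds the error by the training losses and shows that these losses can be made small. The original proof combines a continuous-time iteration, a change of measure between consecutive stages, and the convergence theory of the Deep BSDE method.

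In this paper, we prove the theorem without these three ingredients. Once every learned coefficient is evaluated along the exact solution, the whole iteration reduces to one scalar Volterra inequality. The resulting error bound is linear in the losses, holds with any geometric rate, and allows degenerate and unbounded diffusion coefficients. The bound on the optimal terminal loss comes from a telescoping sum and the Gaussian Poincar\'e inequality. Four short examples show that the qualifications we attach to the original statement are necessary.
\end{abstract}

\noindent\textbf{Keywords:} McKean-Vlasov FBSDE, fictitious play, Deep BSDE, a posteriori estimate, synchronous coupling.

\section{Introduction}

McKean-Vlasov forward-backward stochastic differential equations (MV-FBSDEs) describe equilibria and optimal controls in large populations \cite{CD}. When the coefficients involve the whole law of the solution, even evaluating them is expensive. Han, Hu and Long \cite{HHL} proposed to replace them by learned functions of time and state, to solve the resulting standard FBSDE by the Deep BSDE method \cite{EHJ}, and to repeat.

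In this paper, we revisit their main result, \cite[Theorem~3.9]{HHL}, which concerns the system
\begin{equation}\label{eq:mv}
\begin{dcases}
\mathrm{d}X_t=b\big(t,X_t,m_1(t,X_t,\mc L(X_t))\big)\ud t+\sigma(t,X_t)\ud W_t,\\
\mathrm{d}Y_t=-h\big(t,X_t,Y_t,Z_t,m_2(t,X_t,\mc L(X_t,Y_t))\big)\ud t+Z_t\ud W_t,\\
X_0=\xi,\qquad Y_T=g\big(X_T,m_3(X_T,\mc L(X_T))\big).
\end{dcases}
\end{equation}
That theorem has three assertions. The error at stage $k$ is at most a constant times the power $\epsilon<1$ of a sum involving a geometric term, the mesh, the inverse sample size and the training losses. The terminal loss can be made small if the networks are expressive enough. The regression loss can be made small if the terminal loss is small.

Estimates of the error of a BSDE solver by its residual go back to Bender and Steiner \cite{BS}. They were obtained for weakly coupled systems by Han and Long \cite{HL}, for a class of strongly coupled systems in \cite{BF}, and for MV-FBSDEs in \cite{RSZ,FG}. The algorithm of \cite{HHL} was extended to common noise in \cite{HJLZ}, with a convergence analysis of the continuous-time iterates.

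The closest work is \cite{HHL} itself, which contains the only proof of the full theorem that we know. It first analyzes a sequence of continuous-time FBSDEs. This produces regression errors along the paths of stage $k+1$, whereas the training takes place along those of stage $k$. Girsanov's theorem is used to pass from one to the other. That step causes the exponent $\epsilon$, and it needs a bounded $\sigma$ and $b=\sigma\phi$ with $\phi$ bounded \cite[Lemma~3.8]{HHL}. The time discretization is then handled by the two main theorems of \cite{HL}, which in turn rest on the convergence of a backward scheme and on the path regularity of $Z$ \cite{BZ,Z04}. Our contributions are as follows.
\begin{enumerate}
\item We prove the first and third assertions by comparing the computed paths directly with the exact ones. The learned functions are Lipschitz by hypothesis, so a triangle inequality replaces the change of measure. The forward, terminal and backward errors are then treated together in one Volterra inequality. This needs no regularity of $Z$ and none of the extra conditions on $b$ and $\sigma$, and it gives $\epsilon=1$.
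\item We prove the second assertion by a discrete computation. We do not invoke \cite{HL}, the path regularity theorem, or Malliavin calculus.
\item We make the scope of the theorem precise. Read literally, the printed statement needs a few qualifications, such as a restriction on the mesh. We list them after Theorem~\ref{thm:main} and show that none can be dropped.
\end{enumerate}

Several of the devices are classical. Synchronous coupling is the standard tool for McKean-Vlasov equations \cite{Sz}, and the exponential weight is Bielecki's device for Picard iterations. Lemma~\ref{lem:stab} is an energy estimate of the kind used in \cite{Z04,BS,HL}. Lemma~\ref{lem:back} concerns the backward Euler scheme of \cite{BT,Z04}; Lipschitz bounds for it appear, for instance, in \cite{PS}, and its remainder is that of the discrete Clark--Ocone formula \cite{AAO}. The telescoping sum in its proof is a discrete counterpart of Zhang's use of the differentiated BSDE \cite{Z04}.

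Section~\ref{sec:alg} recalls the algorithm and its losses. Section~\ref{sec:conv} contains the complete proof. The examples are in Section~\ref{sec:ex}, and Section~\ref{sec:end} concludes.

\medskip
\noindent\textbf{Notations.} The Brownian motion $W$ is $q$-dimensional and independent of $\xi$, and $(\mc F_t)$ is the augmented filtration they generate. A triple $\Theta=(X,Y,Z)$ takes values in $\RR^d\times\RR^p\times\RR^{p\times q}$, and $m_1,m_2,m_3$ take values in $\RR^l$. We write $\mc L(\cdot)$ for the law, $|\cdot|$ for the Euclidean or Frobenius norm, $\|F\|_2^2=\EE|F|^2$, and $\Var F=\EE|F-\EE F|^2$. For a partition $\pi:0=t_0<\dots<t_n=T$, set $\Delta_i=t_{i+1}-t_i$, $\Delta W_i=W_{t_{i+1}}-W_{t_i}$ and $\|\pi\|=\max_i\Delta_i$. Let $\pi(t)=t_i$ on $[t_i,t_{i+1})$ and $\pi(T)=T$. The letter $C$ denotes a constant depending only on $T$ and the constants $A,L,K,M$ introduced below, and $C_\rho$ may also depend on $\rho$. Neither depends on any dimension.

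\section{The Deep MV-FBSDE Algorithm and Its Loss Functions}\label{sec:alg}

Fix $M>0$. Let $\mc M=\mc M_M$ be the set of triples $f=(f_1,f_2,f_3)$ of $\RR^l$-valued functions of $(t,x)$, with $f_3$ independent of $t$, such that
\[
|f_r(t,x)-f_r(t',x')|^2\le M(|t-t'|+|x-x'|^2),\qquad |f_r(t,x)|\le M(1+|x|).
\]
For a triple $f$, let $\Theta^f=(X^f,Y^f,Z^f)$ solve the standard FBSDE obtained from \eqref{eq:mv} by writing $f_1(t,X_t)$, $f_2(t,X_t)$, $f_3(X_T)$ in place of the three mean-field terms. Define
\[
\mc Tf=\big(m_1(t,x,\mc L(X^f_t)),\ m_2(t,x,\mc L(X^f_t,Y^f_t)),\ m_3(x,\mc L(X^f_T))\big).
\]
The solution of \eqref{eq:mv} is $\Theta^{m^*}$, where $m^*$ is obtained by inserting its own laws in $(m_1,m_2,m_3)$.

Given $f\in\mc M$ and continuous functions $u$ and $v=(v_i)_{i<n}$, the Deep BSDE solver starts from $\hat X_0=\xi$, $\hat Y_0=u(\xi)$ and simulates
\begin{equation}\label{eq:euler}
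\begin{dcases}
\hat X_{t_{i+1}}=\hat X_{t_i}+b\big(t_i,\hat X_{t_i},f_1(t_i,\hat X_{t_i})\big)\Delta_i+\sigma(t_i,\hat X_{t_i})\Delta W_i,\\
\hat Y_{t_{i+1}}=\hat Y_{t_i}-h\big(t_i,\hat\Theta_{t_i},f_2(t_i,\hat X_{t_i})\big)\Delta_i+\hat Z_{t_i}\Delta W_i,\qquad \hat Z_{t_i}=v_i(\hat X_{t_i}).
\end{dcases}
\end{equation}
We set $\hat\Theta_t=\hat\Theta_{\pi(t)}$. The \emph{terminal loss} is $\ell(f,u,v)=\EE|\hat Y_T-g(\hat X_T,f_3(\hat X_T))|^2\in[0,\infty]$.

Stage $k$ of the algorithm consists of a triple $\hat m^k\in\mc M$ and functions $u^k,v^k$. Let $\hat\Theta^k$ be the corresponding solution of \eqref{eq:euler}, and let $\ell_k=\ell(\hat m^k,u^k,v^k)$. The next stage is produced in three steps.

\paragraph{Step 1. Sample.} Simulate $N$ independent copies of $\hat\Theta^k$. Let $\mu^k_t$ and $\nu^k_t$ be the resulting empirical measures of $\hat X^k_t$ and $(\hat X^k_t,\hat Y^k_t)$.

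\paragraph{Step 2. Regress.} Choose $\hat m^{k+1}\in\mc M$ to reduce the \emph{regression loss}
\begin{equation}\label{eq:S}
\begin{split}
S_k(f)={}&\int_0^T\EE\big|f_1(\pi(t),\hat X^k_t)-m_1(\pi(t),\hat X^k_t,\mu^k_t)\big|^2\ud t\\
&+\int_0^T\EE\big|f_2(\pi(t),\hat X^k_t)-m_2(\pi(t),\hat X^k_t,\nu^k_t)\big|^2\ud t
+\EE\big|f_3(\hat X^k_T)-m_3(\hat X^k_T,\mu^k_T)\big|^2 .
\end{split}
\end{equation}

\paragraph{Step 3. Solve.} Choose $u^{k+1},v^{k+1}$ to reduce $\ell(\hat m^{k+1},\cdot,\cdot)$.

\medskip
As in \cite[Theorem~3.9]{HHL}, the sequence $(\hat m^k,u^k,v^k)_{k\ge0}$ is deterministic and otherwise arbitrary. With $(X,Y,Z)$ the solution of \eqref{eq:mv}, the quantity to be estimated is
\[
\mc E_k=\sup_{0\le t\le T}\big[\EE|X_t-\hat X^k_t|^2+\EE|Y_t-\hat Y^k_t|^2\big]+\int_0^T\EE|Z_t-\hat Z^k_t|^2\ud t .
\]

\section{Convergence Analysis}\label{sec:conv}

The two assumptions in this section are Assumptions~3.2 and 3.4 of \cite{HHL}.

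\subsection{Sampling Error in Integral Probability Metrics}

For a class $\Phi$ of real functions on a Euclidean space, let $D_\Phi(\mu,\mu')=\sup_{\varphi\in\Phi}|\int\varphi\ud(\mu-\mu')|$.

\begin{assu}\label{as:ipm}
The class $\Phi$ separates measures, and $\Lip(\varphi)\le A$, $|\varphi(0)|\le A$ for $\varphi\in\Phi$. For any points $x^1,\dots,x^N$ and independent uniform signs $s_j$,
\[
\EE\sup_{\varphi\in\Phi}\Big|\sum_{j=1}^Ns_j\varphi(x^j)\Big|\le A\Big(\sum_{j=1}^N(1+|x^j|^2)\Big)^{1/2}.
\]
\end{assu}

In particular, $D_\Phi(\mc L(\zeta),\mc L(\hat\zeta))\le A\|\zeta-\hat\zeta\|_2$. The next lemma combines this with the sampling bound of \cite{IPM}, whose short proof we include.

\begin{lem}\label{lem:ipm}
Let $\zeta,\hat\zeta\in L^2$, and let $\hat\mu$ be the empirical measure of $N$ independent copies of $\hat\zeta$. Then
\[
\EE D_\Phi^2(\mc L(\zeta),\hat\mu)\le 22A^2\Big(\EE|\zeta-\hat\zeta|^2+\frac{1+\EE|\zeta|^2}{N}\Big).
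\]
\end{lem}

\begin{proof}
Let $D=D_\Phi(\mc L(\hat\zeta),\hat\mu)$, and let $D^{(j)}$ be its value after the $j$th sample $\hat\zeta^j$ is redrawn. Note that $D$ is $(A/N)$-Lipschitz in each sample. The symmetrization and Efron--Stein inequalities \cite{BLM} give
\begin{gather*}
\EE D\le\frac2N\EE\sup_{\varphi\in\Phi}\Big|\sum_js_j\varphi(\hat\zeta^j)\Big|\le2A\Big(\frac{1+\EE|\hat\zeta|^2}{N}\Big)^{1/2},\\
\Var D\le\frac12\sum_j\EE|D-D^{(j)}|^2\le\frac{A^2\EE|\hat\zeta|^2}{N}.
\end{gather*}
Thus $\EE D^2\le5A^2(1+\EE|\hat\zeta|^2)/N$. Now use $D_\Phi(\mc L(\zeta),\hat\mu)\le A\|\zeta-\hat\zeta\|_2+D$ and $\EE|\hat\zeta|^2\le2\EE|\zeta|^2+2\EE|\zeta-\hat\zeta|^2$.
\end{proof}

\subsection{Error Analysis}

\begin{assu}\label{as:coef}
There are constants $L\ge1$ and $K$ with the following properties.
\begin{enumerate}[(a)]
\item The functions $b,\sigma,h,g$ are $\sqrt L$-Lipschitz in their arguments other than $t$.
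\item The functions $m_1,m_2,m_3$ are $\sqrt L$-Lipschitz in $x$ and in the measure. Measures have finite second moments, and their distance is $D_\Phi$ on $\RR^d$ and $D_{\Phi'}$ on $\RR^{d+p}$, where $\Phi,\Phi'$ satisfy Assumption~\ref{as:ipm}.
\item All coefficients are $\frac12$-H\"older in $t$ with constant $K$.
\item We have $\EE|\xi|^2\le K$. Each coefficient has squared norm at most $K$ when its spatial arguments are $0$ and its measure argument is $\delta_0$.
\end{enumerate}
\end{assu}

In the rest of this section, both assumptions hold and
\begin{equation}\label{eq:mesh}
8L\|\pi\|\le1 .
\end{equation}
We use two textbook facts about Lipschitz equations, for $f\in\mc M$ and for $f=m^*$.
\begin{enumerate}
\item[(F1)] \emph{Existence and moments} \cite[Chapters~3--4]{Z17}, \cite[Section~4.2]{CD}. The square-integrable solution $\Theta^f$ exists and is unique, and $\sup_t\EE(|X^f_t|^2+|Y^f_t|^2)+\int_0^T\EE|Z^f_t|^2\ud t\le C$. The Euler scheme satisfies $\EE\max_i|\hat X_{t_i}|^2\le C$. This covers \eqref{eq:mv}, since its forward equation can be solved first and its coefficients are Lipschitz for the $2$-Wasserstein distance.
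\item[(F2)] \emph{Markov property} \cite[Section~4]{EPQ}, \cite[Chapter~5]{Z17}. We have $Y^f_t=\mc U(t,X^f_t)$ for a deterministic function $\mc U$ with $\Lip(\mc U(t,\cdot))\le C$. This requires no regularity in time. It applies to $m^*$, which is $\sqrt L$-Lipschitz in $x$ and bounded by $C$ at $x=0$, by (F1).
\end{enumerate}

\begin{lem}\label{lem:time}
Let $\Theta=\Theta^f$ with $f\in\mc M\cup\{m^*\}$. Then $\EE|X_t-X_s|^2+\EE|Y_t-Y_s|^2\le C|t-s|$. Consequently, $\mc T\mc M\subset\mc M_{M'}$ for some $M'$ depending only on $A,L,K,T,M$.
\end{lem}

\begin{proof}
For $X$, use It\^o's isometry and (F1). For $s<t$, the backward equation, the Cauchy--Schwarz inequality and (F1) give $\|Y_s-\EE[Y_t|\mc F_s]\|_2\le C\sqrt{t-s}$. Since conditional expectation is the best approximation in $L^2$,
\[
\|Y_t-\EE[Y_t|\mc F_s]\|_2\le\|\mc U(t,X_t)-\mc U(t,X_s)\|_2\le C\sqrt{t-s}.
\]
The laws in $\mc Tf$ are therefore $\frac12$-H\"older in time and within distance $C$ of $\delta_0$. The last claim follows from Assumption~\ref{as:coef}(b)--(d).
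\end{proof}

The next lemma compares a scheme with an exact solution that has different coefficients. The difference of the coefficients is measured along the exact path.

\begin{lem}\label{lem:stab}
Let $\Theta=\Theta^{f^*}$ with $f^*\in\mc M\cup\{m^*\}$. Let $\hat\Theta$ solve \eqref{eq:euler} with $f\in\mc M$ and terminal loss $\ell$. Set
\[
a_r(t)=\EE|(f_r-f_r^*)(t,X_t)|^2\quad(r=1,2),\qquad a_3=\EE|(f_3-f_3^*)(X_T)|^2 .
\]
Then $a_1,a_2,a_3\le C$, and for all $t\in[0,T]$,
\begin{align}
\EE|X_t-\hat X_t|^2&\le C\Big(\|\pi\|+\int_0^ta_1\Big),\label{eq:stabX}\\
\EE|Y_t-\hat Y_t|^2+\int_t^T\EE|Z_s-\hat Z_s|^2\ud s&\le C\Big(\|\pi\|+\ell+\int_0^Ta_1+a_3+\int_t^Ta_2\Big).\label{eq:stabY}
\end{align}
\end{lem}

\begin{proof}
The bound $a_r\le C$ follows from linear growth and (F1). Put $x(t)=\EE|X_t-\hat X_t|^2$. Since $f\in\mc M$,
\begin{equation}\label{eq:coef}
\EE|f_r^*(t,X_t)-f_r(\pi(t),\hat X_t)|^2\le2a_r(t)+2M(\|\pi\|+x(t)),\qquad r=1,2.
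\end{equation}
Subtract the forward equations at time $\pi(t)$. By It\^o's isometry, \eqref{eq:coef} and Lemma~\ref{lem:time}, we get $x(t)\le C\|\pi\|+C\int_0^t(x+a_1)$. Gronwall's inequality gives \eqref{eq:stabX}.

For \eqref{eq:stabY} we may assume $\ell<\infty$, so that $\hat Y_T\in L^2$. Conditioning on $\mc F_{t_i}$ gives
\[
\EE|\hat Y_{t_{i+1}}|^2=\EE\big|\hat Y_{t_i}-\Delta_ih(t_i,\hat\Theta_{t_i},f_2(t_i,\hat X_{t_i}))\big|^2+\Delta_i\EE|\hat Z_{t_i}|^2 .
\]
As $\sqrt L\Delta_i<1$, backward induction shows that all $\hat Y_{t_i}$ and $\hat Z_{t_i}$ are in $L^2$.

Let $y_i=\EE|Y_{t_i}-\hat Y_{t_i}|^2$ and $z_i=\int_{t_i}^{t_{i+1}}\EE|Z_t-\hat Z_t|^2\ud t$. If $\delta h_t$ denotes the exact driver minus the discrete one, then
\begin{equation}\label{eq:onestep}
Y_{t_i}-\hat Y_{t_i}+\int_{t_i}^{t_{i+1}}(Z_t-\hat Z_t)\ud W_t=Y_{t_{i+1}}-\hat Y_{t_{i+1}}+\int_{t_i}^{t_{i+1}}\delta h_t\ud t .
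\end{equation}
Insert $h(t_i,\hat X_{t_i},Y_{t_i},Z_t,f_2(t_i,\hat X_{t_i}))$ between the two drivers. By \eqref{eq:coef} and Lemma~\ref{lem:time},
\[
\int_{t_i}^{t_{i+1}}\EE|\delta h_t|^2\ud t\le2L(\Delta_iy_i+z_i+w_i),\qquad w_i=C\int_{t_i}^{t_{i+1}}(\|\pi\|+x+a_2).
\]
The stochastic integral in \eqref{eq:onestep} is orthogonal to $Y_{t_i}-\hat Y_{t_i}$. Hence Young's inequality and \eqref{eq:mesh} give
\begin{align*}
y_i+z_i&\le(1+8L\Delta_i)y_{i+1}+\Big(\Delta_i+\frac1{8L}\Big)\int_{t_i}^{t_{i+1}}\EE|\delta h_t|^2\ud t\\
&\le(1+8L\Delta_i)y_{i+1}+\tfrac12(\Delta_iy_i+z_i+w_i).
\end{align*}
Thus $y_i+\frac12z_i\le(1+C\Delta_i)y_{i+1}+w_i$, and so $y_i+\sum_{j\ge i}z_j\le C(y_n+\sum_{j\ge i}w_j)$. Since $y_n\le C(\ell+x(T)+a_3)$, this and \eqref{eq:stabX} prove \eqref{eq:stabY} at grid points. Passing from $\pi(t)$ to $t$ costs $C\|\pi\|$, by Lemma~\ref{lem:time} and $a_2\le C$.
\end{proof}

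Our last lemma is needed only for the second assertion of the theorem. It provides functions that almost meet the terminal condition. For $f\in\mc M$, write $G(x)=g(x,f_3(x))$ and
\[
B_i(x)=b(t_i,x,f_1(t_i,x)),\qquad\sigma_i(x)=\sigma(t_i,x),\qquad H_i(x,y,z)=h(t_i,x,y,z,f_2(t_i,x)).
\]

\begin{lem}\label{lem:back}
There are Lipschitz functions $U_i,V_i$, with $U_n=G$, such that $\bar Y_i=U_i(\hat X_{t_i})$ and $\bar Z_i=V_i(\hat X_{t_i})$ satisfy
\begin{equation}\label{eq:back}
\bar Y_{i+1}=\bar Y_i-H_i(\hat X_{t_i},\bar Y_i,\bar Z_i)\Delta_i+\bar Z_i\Delta W_i+R_i ,
\end{equation}
where $\EE[R_i|\mc F_{t_i}]=0$ and $\sum_i\EE|R_i|^2\le Cp^2\|\pi\|$.
\end{lem}

\begin{proof}
Let $\Psi_i(x)=x+B_i(x)\Delta_i+\sigma_i(x)\Delta W_i$. Starting from $U_n=G$, define
\[
V_i(x)=\Delta_i^{-1}\EE[U_{i+1}(\Psi_i(x))\Delta W_i^{\top}],\qquad
U_i(x)=\EE U_{i+1}(\Psi_i(x))+\Delta_iH_i(x,U_i(x),V_i(x)).
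\]
The equation for $U_i(x)$ is a contraction by \eqref{eq:mesh}. So these functions are well defined and Lipschitz, and \eqref{eq:back} holds with $R_i=\bar Y_{i+1}-\EE[\bar Y_{i+1}|\mc F_{t_i}]-\bar Z_i\Delta W_i$.

To estimate $R_i$, we may assume that $B_i,\sigma_i,H_i,G$, and hence $U_i,V_i$, are $C^1$. Indeed, mollification preserves Lipschitz constants and converges uniformly. On the fixed grid, induction then gives uniform convergence of $U_i,V_i$ and $L^2$ convergence of $\hat X_{t_i}$, hence of $R_i$.

\emph{The gradients are bounded.} Fix $i$, $x$ and a unit vector $e$, and write $\Delta=\Delta_i$. Set
\[
P=(\nabla U_{i+1})(\Psi_i(x)),\qquad\eta=\partial_eB_i(x)\Delta+\partial_e\sigma_i(x)\Delta W_i,\qquad F=P(e+\eta).
\]
Then $F=\partial_e(U_{i+1}\circ\Psi_i)(x)$ and $|\EE\eta|+\EE|\eta|^2\le C\Delta$. Bessel's inequality gives $\Delta|\partial_eV_i(x)|^2\le\Var F$. Differentiating the equation for $U_i$, we obtain
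\begin{equation}\label{eq:grad}
|\partial_eU_i(x)-\EE F|\le C\Delta+\sqrt L\,\Delta|\partial_eU_i(x)|+\sqrt{L\Delta\Var F}.
\end{equation}
By the Cauchy--Schwarz inequality,
\[
|\EE F|+\sqrt{L\Delta\Var F}\le\sqrt{1+L\Delta}\,\|F\|_2\le(1+C\Delta)\Lip(U_{i+1}).
\]
Hence $\Lip(U_i)\le(1+C\Delta)\Lip(U_{i+1})+C\Delta$, and $\Lip(U_i)\le C$ for all $i$.

\emph{Their variances are summable.} Let $\bar P=\EE P$ and $\gamma=\gamma_i(x)=\Var P$. Then
\[
|\EE F-\bar Pe|=\big|\bar P\,\EE\eta+\EE[(P-\bar P)\eta]\big|\le C(\Delta+\sqrt{\Delta\gamma}),\qquad
\Var F\le\EE|F-\bar Pe|^2\le2\gamma+C\Delta .
\]
By \eqref{eq:grad}, the operator norm of $\nabla U_i(x)-\bar P$ is at most $C(\Delta+\sqrt{\Delta\gamma})$. That of $\nabla U_i(x)+\bar P$ is at most $C$. Both matrices have $p$ rows, so
\[
|\nabla U_i(x)|^2-|\bar P|^2\le Cp(\Delta+\sqrt{\Delta\gamma})\le\tfrac12\gamma+Cp^2\Delta .
\]
Since $|\bar P|^2=\EE|P|^2-\gamma$, this reads
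\[
\tfrac12\gamma_i(x)\le\EE|(\nabla U_{i+1})(\Psi_i(x))|^2-|\nabla U_i(x)|^2+Cp^2\Delta_i .
\]
Along the chain $\hat X_{t_{i+1}}=\Psi_i(\hat X_{t_i})$ the right side telescopes. As $|\nabla G|^2\le Cp$, we get
\begin{equation}\label{eq:tail}
\EE\Big[\sum_{j\ge i}\gamma_j(\hat X_{t_j})\,\Big|\,\mc F_{t_i}\Big]\le Cp^2\qquad\text{for every }i.
\end{equation}

\emph{The variances control the remainder.} For a Lipschitz $C^1$ map $\varphi$ and $w\sim\mc N(0,\Delta I_q)$, Gaussian integration by parts and the Gaussian Poincar\'e inequality \cite{BLM} state that
\[
\EE[\varphi(w)w^\top]=\Delta\,\EE\nabla\varphi(w),\qquad\Var\varphi(w)\le\Delta\,\EE|\nabla\varphi(w)|^2 .
\]
The first gives $V_i(x)=\bar P\sigma_i(x)$. Given $\hat X_{t_i}=x$, the remainder $R_i$ is therefore a centered function of $\Delta W_i$ with Jacobian $(P-\bar P)\sigma_i(x)$. The second then gives
\[
\EE[|R_i|^2\,|\,\mc F_{t_i}]\le\|\pi\|\,\Gamma_i\,\gamma_i(\hat X_{t_i}),\qquad\text{where }\Gamma_i=\max_{j\le i}|\sigma_j(\hat X_{t_j})|^2 .
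\]
The sequence $\Gamma_i$ is adapted and nondecreasing. With $\Gamma_{-1}=0$, summation by parts, \eqref{eq:tail} and (F1) yield
\[
\EE\sum_i\Gamma_i\gamma_i(\hat X_{t_i})=\EE\sum_i(\Gamma_i-\Gamma_{i-1})\sum_{j\ge i}\gamma_j(\hat X_{t_j})\le Cp^2\,\EE\Gamma_{n-1}\le Cp^2 .\qedhere
\]
\end{proof}

We can now state and prove the convergence theorem.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:ipm} and \ref{as:coef} and the mesh condition \eqref{eq:mesh} hold. For every $M>0$, $\rho\in(0,1)$ and $k\ge0$, the following are true.
\begin{enumerate}[(i)]
\item The error satisfies $\mc E_k\le C\ell_k+C_\rho\min\{1,Q_k\}$, where
\[
Q_k=\rho^k+\|\pi\|+\frac1N+\sum_{j=0}^{k-1}\rho^{k-j}\big[\ell_j+S_j(\hat m^{j+1})\big].
\]
In particular, $\mc E_k\le C_\rho(\ell_k+Q_k)$. If $\ell_k\le1$, then also $\mc E_k\le C_\rho(\ell_k+Q_k)^\epsilon$ for all $\epsilon\in(0,1)$.
\item Let $(\tilde X,\tilde Y,\tilde Z)=\Theta^{\hat m^k}$ and $\tilde Z^\pi_i=\Delta_i^{-1}\EE\big[\int_{t_i}^{t_{i+1}}\tilde Z_t\ud t\,\big|\,\hat X^k_{t_i}\big]$. For any classes $\mc N',\mc N_i$ of continuous functions,
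\[
\inf_{u\in\mc N',\,v_i\in\mc N_i}\ell(\hat m^k,u,v)\le C\Big\{p^2\|\pi\|+\inf_{u\in\mc N'}\EE|\tilde Y_0-u(\xi)|^2+\sum_{i<n}\Delta_i\inf_{v_i\in\mc N_i}\EE|\tilde Z^\pi_i-v_i(\hat X^k_{t_i})|^2\Big\}.
\]
\item The regression loss satisfies $S_k(\mc T\hat m^k)\le C(\|\pi\|+N^{-1}+\ell_k)$. Hence this bound always holds for $\inf_{\mc M_{M'}}S_k$, and it holds for $\inf_{\mc M}S_k$ when $\mc T\mc M\subset\mc M$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $(X,Y,Z)$ solve \eqref{eq:mv}. Let $a_1^k,a_2^k,a_3^k$ be the quantities of Lemma~\ref{lem:stab} for $f=\hat m^k$ and $f^*=m^*$. Let $\beta_1^k(t),\beta_2^k(t),\beta_3^k$ be the three expectations in \eqref{eq:S} for $f=\hat m^{k+1}$. Write
\begin{align*}
(\hat m_2^{k+1}-m_2^*)(t,X_t)={}&\big[\hat m_2^{k+1}(t,X_t)-\hat m_2^{k+1}(\pi(t),\hat X^k_t)\big]\\
&+\big[\hat m_2^{k+1}(\pi(t),\hat X^k_t)-m_2(\pi(t),\hat X^k_t,\nu^k_t)\big]\\
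&+\big[m_2(\pi(t),\hat X^k_t,\nu^k_t)-m_2(t,X_t,\mc L(X_t,Y_t))\big].
\end{align*}
The first bracket is controlled because $\hat m^{k+1}\in\mc M$. The second is the training residual. The third is controlled by Assumption~\ref{as:coef} and Lemma~\ref{lem:ipm}. Thus
\begin{equation}\label{eq:tri}
a_2^{k+1}(t)\le C\Big(\|\pi\|+\frac1N+\beta_2^k(t)+\EE|X_t-\hat X^k_t|^2+\EE|Y_t-\hat Y^k_t|^2\Big).
\end{equation}
The same decomposition bounds $a_1^{k+1}(t)$ and, at $t=T$, $a_3^{k+1}$. There $\beta_1^k(t)$ and $\beta_3^k$ replace $\beta_2^k(t)$, and the term in $Y$ is absent.

Now run through time forward, pause for one unit at $T$, and return. That is, put $\tau=2T+1$ and
\[
a^k(s)=\begin{cases}a_1^k(s),&0\le s\le T,\\ a_3^k,&T<s<T+1,\\ a_2^k(\tau-s),&T+1\le s\le\tau.\end{cases}
\]
Define $\beta^k$ in the same way, so that $\int_0^\tau\beta^k=S_k(\hat m^{k+1})$. The terms involving $a$ in \eqref{eq:stabX} and \eqref{eq:stabY} are exactly $\int_0^ta^k$ and $\int_0^{\tau-t}a^k$. Substituting these estimates in \eqref{eq:tri} and its two analogues gives the single inequality
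\begin{equation}\label{eq:volterra}
a^{k+1}(s)\le C_0\Big(\|\pi\|+\frac1N+\ell_k+\beta^k(s)+\int_0^sa^k\Big),\qquad0\le s\le\tau,
\end{equation}
with $C_0=C_0(A,L,K,T,M)$. Let $\lambda=C_0/\rho$ and $\alpha_k=\int_0^\tau e^{-\lambda s}a^k(s)\ud s$. Integrating \eqref{eq:volterra} against $e^{-\lambda s}$ and using Fubini's theorem, we obtain
\[
\alpha_{k+1}\le\rho\,\alpha_k+C\big(\|\pi\|+N^{-1}+\ell_k+S_k(\hat m^{k+1})\big).
\]
Since $\alpha_0\le C$, it follows that $\int_0^\tau a^k\le e^{\lambda\tau}\alpha_k\le C_\rho Q_k$. We also have $a^k\le C$ and $\|\pi\|\le\min\{1,Q_k\}$. Lemma~\ref{lem:stab} therefore gives
\[
\mc E_k\le C\Big(\|\pi\|+\ell_k+\int_0^\tau a^k\Big)\le C\ell_k+C_\rho\min\{1,Q_k\}.
\]
The statement with $\epsilon$ follows from $\min\{1,x\}\le x^\epsilon$.

(ii) Apply Lemma~\ref{lem:back} with $f=\hat m^k$, and subtract \eqref{eq:back} from the equation for $\hat Y$ in \eqref{eq:euler}. Both $(\hat Z_{t_i}-\bar Z_i)\Delta W_i$ and $R_i$ are martingale differences, and $\bar Y_n=G(\hat X^k_T)$. Summing in $i$, squaring and applying the discrete Gronwall inequality gives, for all $u,v$,
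\begin{equation}\label{eq:loss}
\ell(\hat m^k,u,v)\le C\Big(p^2\|\pi\|+\EE|u(\xi)-\bar Y_0|^2+\sum_i\Delta_i\EE|v_i(\hat X^k_{t_i})-\bar Z_i|^2\Big).
\end{equation}
In particular, the choice $u=U_0$, $v_i=V_i$ has loss at most $Cp^2\|\pi\|$. Apply \eqref{eq:stabY} to this choice, with $t=0$ and $f=f^*=\hat m^k$, so that all $a_r$ vanish:
\[
\EE|\tilde Y_0-\bar Y_0|^2+\sum_i\int_{t_i}^{t_{i+1}}\EE|\tilde Z_t-\bar Z_i|^2\ud t\le Cp^2\|\pi\|.
\]
As $\bar Z_i$ is a function of $\hat X^k_{t_i}$, Jensen's inequality shows that the $i$th integral is at least $\Delta_i\EE|\tilde Z_i^\pi-\bar Z_i|^2$. We may therefore replace $\bar Y_0,\bar Z_i$ by $\tilde Y_0,\tilde Z^\pi_i$ in \eqref{eq:loss}. It remains to minimize over $u$ and each $v_i$ separately.

(iii) For $f=\mc T\hat m^k$, the two sides of each difference in \eqref{eq:S} differ only in the measure argument. By Lemma~\ref{lem:ipm}, and then Lemma~\ref{lem:stab} with both triples equal to $\hat m^k$,
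\[
S_k(\mc T\hat m^k)\le\frac CN+C\max_i\big[\EE|\tilde X_{t_i}-\hat X^k_{t_i}|^2+\EE|\tilde Y_{t_i}-\hat Y^k_{t_i}|^2\big]\le C\Big(\frac1N+\|\pi\|+\ell_k\Big).
\]
Finally, $\mc T\hat m^k\in\mc M_{M'}$ by Lemma~\ref{lem:time}.
\end{proof}

Parts (i)--(iii) give the three assertions of \cite[Theorem~3.9]{HHL}. Some terms of the first inequality there carry the geometric weight twice, and this is covered by taking $\rho$ to be the square of the rate. The second inequality there has no factors $\Delta_i$, and it follows from (ii) because $\Delta_i\le1$. Four further points need comment.
\begin{enumerate}
\item No mesh restriction is printed in \cite{HHL}, but the theorems of \cite{HL} used there require a sufficiently small mesh. Condition \eqref{eq:mesh} makes this explicit.
\item The printed bound puts the last loss $\ell_k$ under the power $\epsilon$ without restriction. This can hold only for bounded $\ell_k$; any fixed bound may replace $1$ in (i), with a corresponding constant. The first inequality in (i) holds for all $\ell_k$.
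\item The inclusion $\mc T\mc M\subset\mc M$ is a standing hypothesis of \cite[Theorem~3.9]{HHL}. We use it only in the last clause of (iii). Contrary to \cite[Lemma~3.6]{HHL}, it does not follow from $M$ being large.
\item The statement in \cite{HHL} does not specify the constant in its second inequality, and \cite{HL} is written for $p=1$. Our bound is independent of $d,q,l$. No such bound can also be independent of $p$.
\end{enumerate}

\section{Examples}\label{sec:ex}

These examples justify the four points above and play no role in the proof. In each of them $T=1$. Unspecified dimensions equal $1$, and unspecified data, including $\xi$ and the learned functions, are zero.

\subsection{A Coarse Mesh and a Large Terminal Loss}

Take $h=y$, a single time step, and $u^j\equiv c$ for all $j$. The exact solution is zero, while $\hat Y^j_0=c$ and $\hat Y^j_1=0$. All losses vanish, yet $\mc E_k=c^2$ is arbitrary. So some mesh restriction is necessary.

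Next take $h=0$, any mesh, $u^k\equiv c$, and $u^j=0$ for $j<k$. Then $\mc E_k=\ell_k=c^2$ and $Q_k\le3$. For $\epsilon<1$, no bound $\mc E_k\le C(\epsilon)(\ell_k+Q_k)^\epsilon$ survives as $c\to\infty$.

\subsection{A Regression Class That Is Not Invariant}

Let $b(t,x,m)=m$, let $m_3(x,\mu)$ be the mean of $\mu$, and let $\xi$ be uniform on $\{0,1\}$. Assumption~\ref{as:coef} holds once the identity function is added to $\Phi$, which increases $A$ by at most $1$. For $M\ge1$ take $\hat m^k=(\sqrt Mx,0,0)\in\mc M$, so that $\ell_k=0$. As $\|\pi\|\to0$ and $N\to\infty$, the label $m_3(\hat X^k_T,\mu^k_T)$ tends to $e^{\sqrt M}/2$ in $L^2$. But $\hat X^k_T=0$ with probability $\frac12$, and $|f_3(0)|\le M$ for $f\in\mc M$. For every large $M$,
\[
\liminf\ \inf_{\mc M}S_k\ge\tfrac12\big(\tfrac12e^{\sqrt M}-M\big)^2>0 .
\]
Thus the last clause of (iii) fails without its hypothesis, and $\mc T\mc M\not\subset\mc M$.

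\subsection{Dependence on the Backward Dimension}

Take the uniform mesh $\Delta=2^{-J}$ with $J\ge3$. Index the coordinates of $X$ and $Y$ by the dyadic intervals $I\subset[0,1]$ of length $|I|>\Delta$, so that $d=p=2^J-1$. Let
\[
\sigma^I(t)=|I|^{-1/2}\operatorname{dist}(t,\RR\setminus I),\qquad g(x)=(|x^I|)_I .
\]
The $\sigma^I$ are primitives of orthonormal Haar functions, so $|\sigma(t)-\sigma(s)|^2\le|t-s|$ by Bessel's inequality. Hence we may take $L=K=1$.

The variables $\chi_i=((\Delta W_i)^2/\Delta-1)/\sqrt2$ are orthonormal. When the loss is finite, they are orthogonal to every coordinate of $\hat Y_T=u(0)+\sum_j\hat Z_{t_j}\Delta W_j$. The coordinate $\hat X^I_T=\sum_i\sigma^I(t_i)\Delta W_i$ is Gaussian with variance $s_I^2\le|I|^2/4$. Conditioning on it gives
\[
\EE\big[|\hat X^I_T|\chi_i\big]=c_0\,\Delta\,\sigma^I(t_i)^2/s_I,\qquad c_0=\EE[|\zeta|(\zeta^2-1)]/\sqrt2>0,\quad\zeta\sim\mc N(0,1).
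\]
The closed middle half of $I$ contains at least $|I|/(2\Delta)$ grid points, and there $\sigma^I\ge|I|^{1/2}/4$. By Bessel's inequality, every choice of $u,v$ has
\[
\ell\ge\sum_I\sum_i\frac{c_0^2\Delta^2\sigma^I(t_i)^4}{s_I^2}\ge\frac{c_0^2}{128}\,\Delta\sum_I|I|=\frac{c_0^2}{128}\,\|\pi\|\log_2(p+1).
\]
If $\mc N'$ and $\mc N_i$ contain all continuous functions, the infima on the right of (ii) vanish. The coefficient of $\|\pi\|$ there must therefore grow with $p$.

\section{Conclusion}\label{sec:end}

We have derived the convergence theorem for the Deep MV-FBSDE algorithm from an energy estimate, a Volterra inequality and a discrete gradient identity. The shift in distribution between consecutive stages is absorbed by the Lipschitz bound already imposed on the learned coefficients, so the error is linear in the losses and no change of measure is needed. The sharp dependence on $p$ in part (ii), between $\log p$ and $p^2$, is left open. It would also be interesting to know which coupled systems admit an ordering of the errors like the one behind \eqref{eq:volterra}.

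\end{document}
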